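\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wstar}{w^{\ast}}
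\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf Online Inverse Optimization in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online inverse linear optimization asks a learner to match an expert's decisions without seeing the
linear objective behind them. For objectives of norm at most $R$ and actions in the unit ball of
$\R^d$, Gupta et al.\ proved regret $O(R\sqrt d)$, and Sakaue replaced $R\sqrt d$ by a
subexponential width of the set of objectives. We prove regret
$O\bigl(\omega\sqrt{\log(eR\sqrt d/\omega)}\bigr)$ for every horizon, where $\omega$ is the
\emph{Gaussian} width of that set. This is always $O(R\sqrt d)$, and on the nuclear-norm ball it
lowers both earlier bounds from $\sqrt d$ to $d^{1/4}\sqrt{\log d}$. In the underlying cutting-plane
game, and in suitable coordinates, it is optimal up to a factor $O(\log^3d)$ for every convex body of
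objectives and every norm on the actions. For objectives in the simplex and actions in the cube we
obtain the optimal regret $O(\sqrt d)$, improving on $O(\sqrt d\log d)$. Both learners are proper and
run in randomized polynomial time. We also show that, in every geometry, the optimal regret over an
infinite horizon is at most a constant times that of $d$ rounds of online linear optimization.
\end{abstract}

\section{Introduction}\label{sec:intro}

Picture a new dispatcher seated next to a veteran in a freight office. Each shipment can be routed in
several ways, which differ in tolls, fuel, delay and risk. The newcomer suggests a route, the veteran
books one, and no explanation is given. Still, the newcomer does not start from nothing. She may know
that the veteran's weights are nonnegative and add up to one, or that the value of pairing a truck
with a load is governed by a few hidden factors. We ask how much such knowledge reduces the total
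cost of her mistakes.

Two known convex bodies in $\R^d$ describe the situation. The body $K$ contains the objective, and
the origin-symmetric body $V$ contains the actions. We call the pair $(K,V)$ the \emph{geometry}.

\smallskip
\noindent\textit{Online inverse linear optimization.} A vector $\wstar\in K$ is hidden. In round
$t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt \topsep2pt
\item an adaptive adversary presents a nonempty compact set $X_t\subseteq V$;
\item the learner proposes $\hat x_t\in X_t$;
\item the learner is shown the expert's action $x_t\in\argmax_{x\in X_t}\ip{\wstar}{x}$.
\end{enumerate}
\smallskip

The regret is $R_T:=\sum_{t\le T}\ip{\wstar}{x_t-\hat x_t}$, and we look for bounds that do not
depend on $T$. A \emph{proper} learner chooses a nonzero objective before seeing $X_t$ and proposes
a maximizer of it. We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for its unit ball, $\Ball_1$
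for the unit $\ell_1$ ball, and $x_\pm:=\max(\pm x,0)$. The letters $c,C$ denote positive universal
constants. With $G$ a standard Gaussian vector, the support function and the \emph{Gaussian width} of
$K$ are
\[
  h_K(z):=\max_{y\in K}\ip{z}{y},\qquad \omega(K):=\E\,h_K(G).
\]
For $K=V=\Ball$ the optimal regret is known to be $\Theta(\sqrt d)$. In other geometries the known
bounds can be off by a power of the dimension (Table~\ref{tab:main}).

\begin{table}[t]
\centering\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llllll@{}}
\toprule
$K$ & $V$ & \cite{Gupta26,Zhou26} & \cite{SakaueSL} & \textbf{This paper} & Lower bound\\
\midrule
$\Ball$ & $\Ball$ & $\sqrt d$ & $\sqrt d$ & $\sqrt d$ & $\sqrt d$\\
$\Ball_1$ & $\Ball$ & $\sqrt d$ & $\log d$ & $\log d$ & $\log d\,^\dagger$\\
$\Ball_1$, simplex & $[-1,1]^d$ & $d$ & $\sqrt d\log d$ & $\boldsymbol{\sqrt d}$ & $\sqrt d$\\
nuclear & Frobenius & $n$ & $n$ & $\boldsymbol{\sqrt{n\log n}}$ & $\sqrt n$\\
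nuclear & operator & $n^{3/2}$ & $n^{3/2}$ & $\boldsymbol{n\sqrt{\log n}}$ & $n$\\
Schatten-$p$ & Schatten-$q$ & $n^{1/2+1/p}$ & $n^{1/2+1/p}$ & $\boldsymbol{n}$ & $n$\\
\midrule
any & any & & & $\omega(K,V)\sqrt{\log d}$ & $\omega(K,V)/\log^{5/2}d$\\
\bottomrule
\end{tabular}
\caption{Order of the regret in the cutting-plane game, uniformly in $T$. All upper bounds carry over
to inverse optimization. The matrix rows refer to unit balls of $n\times n$ matrices, so $d=n^2$,
with $1<p<2$ fixed and $1/p+1/q=1$. $^\dagger$For deterministic learners. The entries are derived in
Section~\ref{sec:further}.}
\label{tab:main}
\end{table}

\paragraph{History.} B\"armann, Pokutta and Schneider \cite{Barmann17} introduced the problem and
proved regret of order $\sqrt T$. Their multiplicative-weights learner works with objectives in the
simplex and actions bounded in $\ell_\infty$. Bounds logarithmic in $T$ followed for the Euclidean
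ball \cite{Besbes25,GGKMPS,SakaueONS}. There, Cai et al.\ \cite{Cai26} gave an efficient proper
learner with regret $O(d)$ for all $T$, and Sakaue \cite{SakaueMMW} reached $O(\sqrt d)$ with no
polynomial bound on the running time. Gupta, Guruganesh, Lin, Mirrokni, Paes Leme and Woodruff
\cite{Gupta26} then obtained $O(R\sqrt d)$ for $K\subseteq R\Ball$ and $V=\Ball$, deterministically
and in polynomial time, by revoking updates of a variable metric. Zhou \cite{Zhou26} lowered their
constant and brought the work down to $O(d^2)$ per round.

The closest result to ours is due to Sakaue \cite{SakaueSL}, who extended revocation to small-loss
online convex optimization on general domains. For $V=\Ball$ his regret is $O(\omega_{\psi_1}(K))$,
where
\begin{equation}\label{eq:psi1}
  \omega_{\psi_1}(K):=\sup\bigl\{\E\,h_K(Z):\ \E Z=0,\ \ \E e^{|\ip{Z}{v}|}\le2\text{ for all }
  v\in\Ball\bigr\}.
\end{equation}
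This is $O(\log d)$ on the simplex, and hence gives $O(\sqrt d\log d)$ when the actions lie in the
cube. In his setting he proves matching lower bounds for $\ell_p$ balls, ellipsoids, boxes and the
simplex. We show that \eqref{eq:psi1} can overestimate the regret polynomially on other bodies.

\paragraph{Reduction to a cutting-plane game.} We use the game of \cite{GGKMPS,Cai26,Gupta26}, with
replies in $V$.

\smallskip
\noindent\textit{Cutting planes with a strong separation oracle.} A point $\wstar\in K$ is hidden. In
round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt \topsep2pt
\item the learner announces a query $p_t\in\R^d$;
\item the oracle sees $p_t$ and answers with any $v_t\in V$ such that
      $r_t:=\ip{\wstar-p_t}{v_t}\ge0$.
\end{enumerate}
The learner pays $\Reg_T:=\sum_{t\le T}r_t$.
\smallskip

To solve the inverse problem, propose a maximizer $\hat x_t$ of $\ip{p_t}{\cdot}$ over $X_t$, using
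any nonzero objective if $p_t=0$, and answer the query with $v_t:=(x_t-\hat x_t)/2\in V$. Then
$\ip{p_t}{v_t}\le0\le\ip{\wstar}{v_t}$. So the answer is legal, and
\begin{equation}\label{eq:reduction}
  R_T=2\sum_{t\le T}\ip{\wstar}{v_t}\le2\Reg_T .
\end{equation}

\subsection{Our Results}\label{sec:results}

Our main result strengthens the regret bound of \cite{Gupta26}. For $V=\Ball$ and
$R=\max_{y\in K}\|y\|$ we obtain
\begin{equation}\label{eq:main}
  \Reg_T=O\Bigl(\omega(K)\sqrt{\ln\bigl(eR\sqrt d/\omega(K)\bigr)}\Bigr)\qquad\text{for all }T
\end{equation}
(Theorem~\ref{thm:width}). Since $\omega(K)\le R\sqrt d$ and $x\sqrt{\ln(e/x)}\le1$ on $(0,1]$, this
is always $O(R\sqrt d)$. The logarithm cannot be removed for deterministic learners
(Proposition~\ref{prop:log}). A general $V$ can first be mapped into $\Ball$ by a linear change of
coordinates, which leads to
\begin{equation}\label{eq:omegaKV}
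  \omega(K,V):=\min\bigl\{\E\,h_K(AG):\ A\in\R^{d\times d},\ V\subseteq A\Ball\bigr\}.
\end{equation}
This number determines the optimal regret of the game up to a factor $O(\log^3d)$ in \emph{every}
geometry (Theorem~\ref{thm:every}).

Two further bounds have no logarithm. For $K=\Ball_1$, and so for the simplex, with $V=[-1,1]^d$, the
regret is $O(\sqrt d)$, which is optimal (Theorem~\ref{thm:l1}). In every geometry it is $O(\Rad_d)$
(Theorem~\ref{thm:rad}), where
\[
  \Rad_d:=\sup\ \E\,h_K\Bigl(\sum_{i=1}^d\xi_iu_i\Bigr)
\]
is the sequential Rademacher complexity of $d$ rounds. Here the $\xi_i$ are independent fair signs,
and the supremum is over choices of $u_i\in V$ as functions of $\xi_1,\dots,\xi_{i-1}$. Against the
rewards $\xi_iu_i$ every learner earns zero in expectation, so $\Rad_d$ is at most the minimax regret
of $d$ rounds of online linear optimization. A bound for that problem at $T=d$ therefore holds in our
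game, up to a constant, for all $T$.

All three learners are proper and deterministic. The first two can be implemented in polynomial time
using random sampling (Appendix~\ref{sec:time}); we make no such claim for the third. Our constants
and running times are much larger than those of \cite{Gupta26,Zhou26}, whose algorithms remain
preferable on the ball. As $\omega(K)=O(\omega_{\psi_1}(K))$, the bound \eqref{eq:main} exceeds that
of \cite{SakaueSL} by at most a factor $O(\sqrt{\log d})$ when $0\in K$. It does lose that factor on
very thin ellipsoids, while on the nuclear-norm ball it gains a factor $d^{1/4}/\sqrt{\log d}$.

\paragraph{The algorithm.} The learner keeps no metric. It adds up potentials that are responsible for
different scales of the loss, and it queries a maximizer of the sum. It needs a scale $\eps>0$ and two
ingredients.

The first is an \emph{$\eps$-cell}: a convex body $Q$ such that, for $N$ uniform on $Q$,
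\begin{equation}\label{eq:cell}
  \E N=0,\qquad \E|\ip{N}{v}|\le\eps\ \text{ for all }v\in V,\qquad \vol(K+Q)\le6^d\vol(Q).
\end{equation}
The second is a \emph{soft maximum} $\Phi_0$. By this we mean a convex real functional $\Phi$ on
concave functions $f:\R^d\to\R$ such that $\Phi(0)=0$, $\Phi(f+a)=\Phi(f)+a$ for constants $a$, and
$\Phi(f)\le\Phi(f')$ whenever $f\le f'$ on $K+Q$. Such a functional is $1$-Lipschitz for the
supremum norm on $K+Q$. Below, $\Lambda\ge12$ is a universal constant fixed in
Section~\ref{sec:fine}, and $\Delta$ is an upper bound on $\ip{y-y'}{v}$ over $y,y'\in K$ and $v\in V$.

\begin{definition}[Algorithm MSM$(\eps,Q,\Phi_0)$: multiscale soft maxima]\label{def:alg}
Put $\eps_0:=0$, and for each \emph{level} $k\ge1$ put
\[
  \eps_k:=2^{-k-2}\eps,\qquad \tau_k:=\Lambda2^{-k}\eps,\qquad
  \Phi_k(f):=\tau_k\ln\Bigl(\frac1{\vol(K+Q)}\int_{K+Q}e^{f(y)/\tau_k}\,dy\Bigr).
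\]
Write $r_i(y):=\ip{y-p_i}{v_i}$. In round $t$ let $\eta_t:=\eps/t^2$, $n_t:=\lceil2\log_2t\rceil$ and
$M_t:=\Lambda(2+t^3\Delta/\eps)$. Let $\mathcal D_t$ be the set of all $\lambda=(\theta_k,b_{ik})$,
indexed by $0\le k\le n_t$ and $i<t$, with
\[
  \theta_k\in M_tV,\qquad b_{ik}\ge0,\qquad \textstyle\sum_kb_{ik}\le\Lambda .
\]
For $p\in K$ and $\lambda\in\mathcal D_t$ define
\begin{equation}\label{eq:L}
\begin{gathered}
  f_{k,\lambda}(y):=\ip{\theta_k}{y}-\sum_{i<t}b_{ik}\bigl(r_i(y)_--\eps_k\bigr),\\
  L_t(p,\lambda):=\sum_{i<t}r_i(p)+\sum_{k=0}^{n_t}\bigl(\Phi_k(f_{k,\lambda})-\ip{\theta_k}{p}\bigr),
  \qquad U_t:=\max_{p\in K}\min_{\lambda\in\mathcal D_t}L_t(p,\lambda).
\end{gathered}
\end{equation}
Query any $p_t\in K$ with $\min_{\lambda\in\mathcal D_t}L_t(p_t,\lambda)\ge U_t-\eta_t$.
\end{definition}

The function $L_t$ is continuous, affine in $p$ and convex in $\lambda$. Its first sum is the regret
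so far if the hidden point is $p$. After minimizing over $\lambda$, the second sum is a nonpositive
correction, which is bounded below at every point consistent with the replies. We will show that the
potential $U_t$ hardly increases. A reply adds $\delta=r_t(p')$ to the regret of a rival point $p'$,
and the level responsible for the scale of $\delta$ takes that amount back. The levels $k\ge1$ handle
$\delta\le\eps$ at a total price $O(d\eps)$, in any geometry. So only $\Phi_0$ has to be designed, and
it may ignore all scales below $\eps$.

\paragraph{Earlier ideas that we use.} Keeping one volume potential per scale goes back to Liu, Paes
Leme and Schneider \cite{LPS21}, and log-concave densities replace knowledge sets in \cite{PPS22}. Our
main choice of $\Phi_0$ is the potential of a perturbed leader \cite{KV05,ALST14}, and the condition
we impose on it resembles the differential stability of \cite{AJLMT19}. Related tools appear in
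nested convex body chasing. Bubeck et al.\ \cite{BKLLS20} use the mean width as a potential and treat
wide and narrow directions separately. Chen, Liang and Wang \cite{CLW26} obtain the competitive ratio
$O(\sqrt d)$ in $\ell_1$ with non-Gaussian product noise and a coordinatewise regularizer of linear
growth, two features shared by our proof of Theorem~\ref{thm:l1}. The functional behind
Theorem~\ref{thm:rad} is a relaxation in the sense of \cite{RSS12}. The quantity \eqref{eq:omegaKV},
and the route from it to a volume bound, come from work of Dadush, Nikolov, Talwar and
Tomczak-Jaegermann \cite{DNTT18} on vector balancing.

\paragraph{Organization.} Section~\ref{sec:analysis} proves the upper bounds.
Section~\ref{sec:further} proves the lower bounds and makes the comparison with \eqref{eq:psi1}.
Section~\ref{sec:open} lists what is left open, and Appendix~\ref{sec:time} gives the polynomial-time
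implementation.

\section{Analysis}\label{sec:analysis}

Each of the next three theorems holds for MSM with a suitable choice of $(\eps,Q,\Phi_0)$, for all
horizons $T$, all $\wstar\in K$ and all strong separation oracles. The first assumes $0\in K$. This
loses nothing, since moving the origin to the nearest point of $K$ preserves $\omega(K)$ and does not
increase $R$.

\begin{theorem}[Gaussian width]\label{thm:width}
Let $V=\Ball$, $0\in K$, $R=\max_{y\in K}\|y\|$ and $\omega(K)\le W\le R\sqrt d$. Then
\[
  \Reg_T\;\le\;C\,W\sqrt{\ln\bigl(eR\sqrt d/W\bigr)} .
\]
\end{theorem}

\begin{theorem}[$\ell_1$ ball and cube]\label{thm:l1}
If $K=\Ball_1$ and $V=[-1,1]^d$, then $\Reg_T\le C\sqrt d$.
\end{theorem}

\begin{theorem}[The dimension as horizon]\label{thm:rad}
In every geometry, $\Reg_T\le C\,\Rad_d$.
\end{theorem}

\begin{corollary}[Online inverse optimization]\label{cor:oilo}
In each of these three settings, a deterministic proper learner has $R_T$ at most twice the stated
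bound, for every $T$ and every adaptive choice of the action sets.
\end{corollary}

\begin{proof}
Apply \eqref{eq:reduction}.
\end{proof}

The three proofs have a common part. Lemma~\ref{lem:round} bounds the growth of $U_t$, provided every
scale is covered by some level. Lemma~\ref{lem:fine} shows that the levels $k\ge1$ cover the small
scales. Lemma~\ref{lem:leader} gives a criterion for a perturbed leader to cover the large ones.

\subsection{One round}\label{sec:round}

Given $p\in K$, $v\in V$ and $\delta>0$, put $X(y):=\ip{y-p}{v}$. The three \emph{tests} at level $k$
are the convex functions
\[
  g_1:=X,\qquad g_2:=\delta-X,\qquad g_3:=X_--\eps_k .
\]
They cannot all be small on average, because
\begin{equation}\label{eq:tests}
  2g_1+g_2+2g_3=|X|+\delta-2\eps_k .
\end{equation}
We say that level $k$ \emph{covers} $\delta$ if, for every concave $f$, every $p\in K$ and every
$v\in V$, there are a test $g$ and a step $a\in[0,\Lambda]$ with
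\[
  \Phi_k(f-ag)\le\Phi_k(f)-\delta .
\]

\begin{lemma}[One round]\label{lem:round}
If every $\delta>\eta_t$ is covered by some level $k\le n_t$, then $U_{t+1}\le(U_t)_++4\eta_t$ for
every reply $v_t\in V$.
\end{lemma}

\begin{proof}
Fix $p'\in K$, and put $\bar p:=(p_t+p')/2$, $\delta:=r_t(p')$ and $s:=\Lambda/M_t$. Then
$s\le\frac12$ and $st\Delta\le\eta_t$. Let $\lambda^*$ minimize $L_t(\bar p,\cdot)$ over
$\mathcal D_t$, and put $\lambda:=(1-s)\lambda^*$. By convexity and $L_t(\bar p,0)\le t\Delta$,
\begin{equation}\label{eq:shrink}
  L_t(\bar p,\lambda)\le(1-s)U_t+\eta_t .
\end{equation}
Padded with zeros, $\lambda$ also lies in $\mathcal D_{t+1}$, and a new level contributes
$\Phi_k(0)=0$. As $L_t$ is affine in $p$,
\[
  L_t(p_t,\lambda)+L_{t+1}(p',\lambda)=2L_t(\bar p,\lambda)+\delta .
\]
We claim that there are $\lambda^0\in\mathcal D_t$ and $\lambda^1\in\mathcal D_{t+1}$ with
\begin{equation}\label{eq:mid}
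  L_t(p_t,\lambda^0)+L_{t+1}(p',\lambda^1)\le2L_t(\bar p,\lambda)+\eta_t .
\end{equation}
Start from $\lambda^0=\lambda^1=\lambda$, which suffices if $\delta\le\eta_t$. Otherwise let level
$k\le n_t$ cover $\delta$, and let $g$ and $a$ be the test and the step for $f=f_{k,\lambda}$, $p=p_t$
and $v=v_t$. Make one change:
\begin{itemize}
\itemsep0pt
\item if $g=g_1=\ip{\cdot-p_t}{v_t}$, replace $\theta_k$ by $\theta_k-av_t$ in $\lambda^0$;
\item if $g=g_2=\ip{p'-\cdot}{v_t}$, replace $\theta_k$ by $\theta_k+av_t$ in $\lambda^1$;
\item if $g=g_3=r_t(\cdot)_--\eps_k$, set $b_{tk}:=a$ in $\lambda^1$.
\end{itemize}
The result is feasible, because $\theta_k\in(M_t-\Lambda)V$ and $a\le\Lambda$. Since constants pass
through $\Phi_k$, in each case the left side of \eqref{eq:mid} changes by exactly
$\Phi_k(f-ag)-\Phi_k(f)\le-\delta$. This proves the claim.

The choice of $p_t$ gives $L_t(p_t,\lambda^0)\ge U_t-\eta_t$. With \eqref{eq:shrink} and
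\eqref{eq:mid} we get $L_{t+1}(p',\lambda^1)\le(1-2s)U_t+4\eta_t$, and $p'$ was arbitrary.
\end{proof}

\subsection{The small scales}\label{sec:fine}

We use Borell's lemma (see \cite{AGM15}) in the following form. There is a universal $C_0\ge1$ such
that, if $X$ is an affine function of a log-concave random vector and $s>\E|X|$, then
$\E e^{|X|/(C_0s)}\le2$. We fix $\Lambda:=1600\,e\,C_0^2$.

\begin{lemma}[Small scales]\label{lem:fine}
Let $k\ge1$.
\begin{enumerate}
\itemsep0pt
\item[(a)] Level $k$ covers every $\delta\in[2^{-k}\eps,\,2^{1-k}\eps]$.
\item[(b)] For $w\in K$, concave $f$ and $N$ uniform on $Q$,
      \[
        \Phi_k(f)\ge\E f(w+2^{-k-2}N)-B_k,\qquad B_k:=\tau_k\,d\ln(6\cdot2^{k+2}).
      \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take expectations under the log-concave density proportional to $e^{f/\tau_k}$ on $K+Q$, so that
$\Phi_k(f-ag)-\Phi_k(f)=\tau_k\ln\E e^{-ag/\tau_k}$. Put $s:=\E|X|+\delta$. As $2\eps_k\le\delta/2$,
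identity \eqref{eq:tests} yields a test $g$ with $\E g\ge s/10$. Every test has $|g|\le|X|+\delta$, so
$\tilde g:=g/(C_0s)$ satisfies $\E e^{|\tilde g|}\le2e$. For $0<u\le1$ the exponential series gives
$e^{-u\tilde g}\le1-u\tilde g+u^2e^{|\tilde g|}$. With $u:=1/(40eC_0)$,
\[
  \E e^{-u\tilde g}\le1-\frac{u}{10C_0}+2eu^2=1-\frac{u}{20C_0}=1-\frac2\Lambda .
\]
The step $a:=\tau_ku/(C_0s)\le\tau_k/\delta\le\Lambda$ therefore lowers $\Phi_k$ by at least
$2\tau_k/\Lambda=2^{1-k}\eps\ge\delta$.

(b) The set $w+2^{-k-2}Q$ lies in $K+Q$, and by \eqref{eq:cell} it has at least a fraction
$(6\cdot2^{k+2})^{-d}$ of its volume. Restrict the integral to this set and apply Jensen's inequality.
\end{proof}

\begin{proposition}[Reduction to the large scales]\label{prop:master}
Let $Q$ be an $\eps$-cell. Suppose that level $0$ covers every $\delta\ge\eps$, and that
$\Phi_0(f)\ge\max_Kf-B_0$ for all concave $f$. Then for arbitrary replies in $V$, every $w\in K$ and
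every $T$, the queries of MSM$(\eps,Q,\Phi_0)$ satisfy
\[
  \sum_{t\le T}r_t(w)\;\le\;B_0+Cd\eps+\Lambda\sum_{t\le T}r_t(w)_- .
\]
In particular, $\Reg_T\le B_0+Cd\eps$ against every strong separation oracle.
\end{proposition}

\begin{proof}
Since $2^{-n_t}\eps\le\eta_t$, Lemma~\ref{lem:fine}(a) and the assumption on level $0$ show that
Lemma~\ref{lem:round} applies in every round. Taking $\lambda=0$ gives $U_1\le0$. Hence
$U_{T+1}\le4\sum_t\eta_t<7\eps$.

For a lower bound, fix $\lambda\in\mathcal D_{T+1}$. For $k\ge1$, \eqref{eq:cell} gives
$\E\,r_i(w+2^{-k-2}N)_-\le r_i(w)_-+\eps_k$. By Lemma~\ref{lem:fine}(b) and $\E N=0$,
\[
  \Phi_k(f_{k,\lambda})-\ip{\theta_k}{w}\ge-\sum_{i\le T}b_{ik}\,r_i(w)_--B_k .
\]
The same holds for $k=0$ by assumption. Summing over $k$ and minimizing over $\lambda$,
\[
  U_{T+1}\ge\sum_{i\le T}r_i(w)-\Lambda\sum_{i\le T}r_i(w)_--B_0-\sum_{k\ge1}B_k .
\]
Finally $\sum_{k\ge1}B_k=\Lambda d\eps\sum_{k\ge1}2^{-k}\ln(6\cdot2^{k+2})\le Cd\eps$.
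\end{proof}

\subsection{The large scales}\label{sec:coarse}

Let $\psi\ge0$ be continuous and strongly convex on $K$. Let $Z$ be an integrable random vector with a
density and mean zero. For concave $f$ put
\[
  \Psi(f):=\E\max_{y\in K}\bigl(f(y)+\ip{Z}{y}-\psi(y)\bigr),\qquad
  y_f(z):=\argmax_{y\in K}\bigl(f(y)+\ip{z}{y}-\psi(y)\bigr).
\]
The \emph{leader} $y_f$ is the gradient of a convex function of $z$, and it is $(1/\kappa)$-Lipschitz
if $\psi$ is $\kappa$-strongly convex. So its Jacobian $J(z)$ exists almost everywhere and is symmetric
positive semidefinite. Given $p$ and $v$, put
\[
  x(z):=\ip{y_f(z)-p}{v},\qquad \sigma(z):=\ip{\nabla x(z)}{v}=v^\top J(z)v\ge0 .
\]
Thus $\sigma$ is the speed at which the leader moves along $v$ when the objective is tilted along $v$.
We need its mean to be controlled by the leader's mean distance from $p$ along $v$.

\begin{lemma}[Perturbed leader]\label{lem:leader}
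Suppose that, for some $\alpha>0$ and all concave $f$, $p\in K$ and $v\in V$,
\begin{equation}\label{eq:sens}
  \E\,\sigma(Z)\le\alpha\bigl(\E|x(Z)|+\eps\bigr).
\end{equation}
Put $\tau_0:=120\alpha$. Then $\Phi_0(f):=\tau_0\bigl(\Psi(f/\tau_0)-\Psi(0)\bigr)$ is a soft maximum,
and it satisfies the assumptions of Proposition~\ref{prop:master} with
$B_0=\tau_0\bigl(\E\,h_K(Z)+\max_K\psi\bigr)$.
\end{lemma}

\begin{proof}
The properties of a soft maximum are immediate. The value of $B_0$ follows from
$\Psi(0)\le\E\,h_K(Z)$ and from $\Psi(f)\ge f(w)-\psi(w)$ for $w\in K$.

Fix $f,p,v$ and $\delta\ge\eps$. For $a\in\R$ put $x_a:=x(Z+av)$, which is Lipschitz and nondecreasing
in $a$, and put $s:=\E|x_0|+\delta$. Shifting $Z$ by $bv$ is the same as adding $b\ip{v}{\cdot}$ to
$f$, so \eqref{eq:sens} holds for the shifted noise as well. For $a\ge0$,
\[
  \E|x_{\pm a}-x_0|=\int_0^a\E\,\sigma(Z\pm bv)\,db\le\alpha\int_0^a\bigl(s+\E|x_{\pm b}-x_0|\bigr)\,db .
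\]
Now fix $a:=1/(10\alpha)$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
  \E|x_{\pm a}-x_0|\le(e^{1/10}-1)\,s\le s/9 .
\end{equation}

Let $Y_j:=y_{f-ag_j}(Z)$. As $Y_j$ is a candidate in the maximization that defines $\Psi(f)$,
\[
  \Psi(f-ag_j)\le\Psi(f)-a\,\E g_j(Y_j).
\]
We have $g_1(Y_1)=x_{-a}$ and $g_2(Y_2)=\delta-x_a$. Moreover $g_3(Y_3)\ge(x_a)_-$, where $g_3=X_-$
because $\eps_0=0$. This is trivial if $x_a\ge0$. If $x_a<0$, then $f-aX_-\le f+aX$ with equality at
$Y_2$, the leader for $f+aX$, and so $Y_3=Y_2$.

By \eqref{eq:gron}, then, $\E g_j(Y_j)\ge\E g_j(y_f(Z))-s/9$ for each $j$. By \eqref{eq:tests}, some
$j$ has $\E g_j(y_f(Z))\ge s/5$. For this $j$,
\[
  \Psi(f-ag_j)\le\Psi(f)-\frac{1}{10\alpha}\cdot\frac{4s}{45}\le\Psi(f)-\frac{\delta}{\tau_0}.
\]
Applied to $f/\tau_0$, this shows that level $0$ covers $\delta$ with the step $\tau_0a=12\le\Lambda$.
\end{proof}

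\subsection{Proof of Theorem~\ref{thm:width}}\label{sec:proofwidth}

\emph{The cell.} Take $\eps:=W/d$ and $Q:=\eps\sqrt d\,\Ball$. For $v\in\Ball$ we have
$\E\ip{N}{v}^2\le\eps^2d/(d+2)\le\eps^2$. Urysohn's inequality (see \cite{AGM15}) says that balls have
the largest volume among convex bodies of a given Gaussian width. Since
$\E\|G\|\ge\E\|G\|_1/\sqrt d=\sqrt{2d/\pi}$,
\[
  \Bigl(\frac{\vol(K+Q)}{\vol(Q)}\Bigr)^{1/d}\le\frac{\omega(K)+\omega(Q)}{\omega(Q)}
  \le1+\sqrt{\pi/2}<6 .
\]

\emph{The top level.} Take $Z:=G$ and $\psi(y):=\|y\|^2/(2\rho)$, where $\rho:=R^2/W$. Then
$\max_K\psi=W/2$ and $0\le\sigma\le\rho$. Also $\rho/\eps=R^2d/W^2\ge1$, so we may put
$u:=\sqrt{2\ln(\rho/\eps)}$. Let $\varphi(x)$ be $x$ clipped to $[-\rho,\rho]$. Gaussian integration by
parts gives
\[
  \E\bigl[\sigma\mathbf 1_{|x|<\rho}\bigr]\le\E\ip{\nabla(\varphi\circ x)}{v}
  =\E\bigl[\varphi(x)\ip{G}{v}\bigr]
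  \le u\,\E|x|+\rho\,\E\bigl(|\ip{G}{v}|-u\bigr)_+ .
\]
The last term is at most $\rho e^{-u^2/2}=\eps$. By Markov's inequality,
$\E[\sigma\mathbf 1_{|x|\ge\rho}]\le\rho\Pr(|x|\ge\rho)\le\E|x|$. So \eqref{eq:sens} holds with
\[
  \alpha=1+u=1+2\sqrt{\ln(R\sqrt d/W)} .
\]
Lemma~\ref{lem:leader} and Proposition~\ref{prop:master} give $\Reg_T\le180\,\alpha W+CW$. \qed

\subsection{Proof of Theorem~\ref{thm:l1}}\label{sec:proofl1}

Theorem~\ref{thm:width} would lose two factors $\sqrt{\log d}$ here, one in the width of $\Ball_1$ and
one in $\alpha$. Bounded noise removes the first. To remove the second, we let the regularizer control
the small coordinates of the leader, and we integrate by parts only along the few large ones.

Rescale to $K=d\,\Ball_1$ and $V=d^{-1/2}[-1,1]^d$. This multiplies all losses by $\sqrt d$, so the goal
is regret $O(d)$.

\emph{The cell.} Take $\eps:=1$ and $Q:=[-1,1]^d\subseteq K$. Then $\E\ip{N}{v}^2\le\frac13$ for
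$v\in V$, and $\vol(K+Q)\le\vol(2K)=(4d)^d/d!\le(2e)^d\vol(Q)$.

\emph{The top level.} Let $Z$ have independent coordinates with density proportional to
$(1-z^2)^4=e^{-H(z)}$ on $(-1,1)$. We have $0<H''(z)\le16(1-z^2)^{-2}$ and
$\int_{-1}^1(1-z^2)^4dz=\frac{256}{315}$, so $\E H''(Z_j)^2\le630$. Let
\[
  \psi(y):=\sum_j\psi_0(y_j),\qquad \psi_0(0)=\psi_0'(0)=0,\qquad \psi_0''(s)=(1+|s|)^{-5/4}.
\]
Then $|\psi_0'|\le4$, so $0\le\psi\le4d$ on $K$. Also $h_K(Z)\le d$. By Lemma~\ref{lem:leader} and
Proposition~\ref{prop:master}, it remains to prove \eqref{eq:sens} with a universal $\alpha$. Fix
$f,p,v$ and write $y=y_f(z)$.

\emph{The Jacobian.} By optimality, $z-\nabla\psi(y)$ is a subgradient at $y$ of the convex function
that equals $-f$ on $K$ and $+\infty$ elsewhere. Subgradients are monotone, so for $y'=y_f(z')$,
\[
  \ip{z-z'}{y-y'}\ge\ip{\nabla\psi(y)-\nabla\psi(y')}{y-y'} .
\]
Letting $z'\to z$ gives $J\succeq JD^{-1}J$, where $D:=\diag\bigl((1+|y_j|)^{5/4}\bigr)$. Thus
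$\tilde J:=D^{-1/2}JD^{-1/2}$ satisfies $\tilde J\succeq\tilde J^2$, and hence
$0\preceq\tilde J\preceq I$.

\emph{Small coordinates.} Fix $\rho\ge1$ and put $m:=\rho^4$. Let $\chi:\R\to[0,1]$ be smooth, with
$\chi=0$ on $[-m,m]$, $\chi=1$ outside $(-2m,2m)$ and $|\chi'|\le2/m$. Define the Lipschitz vector field
$u(z)$ by $u_j:=v_j\chi(y_j)$. As $J\preceq D$ and $\sum_j(1+|y_j|)\le2d$,
\[
  (v-u)^\top J(v-u)\le\frac1d\sum_{j:\,|y_j|<2m}(1+|y_j|)^{5/4}\le2(3m)^{1/4}\le3\rho .
\]
Since $J\succeq0$, it follows that $v^\top J(v-u)\le\frac12\sigma+\frac32\rho$. Now
$\sigma=v^\top Ju+v^\top J(v-u)$ and $\nabla x=Jv$, so
\begin{equation}\label{eq:light}
  \sigma\le2\ip{\nabla x}{u}+3\rho .
\end{equation}

\emph{Large coordinates.} Put $S[u]:=\sum_j\bigl(H'(z_j)u_j-\partial_ju_j\bigr)$. For Lipschitz $\phi$,
\begin{equation}\label{eq:ibp}
  \E\ip{\nabla\phi}{u}=\E\bigl[\phi\,S[u]\bigr],\qquad
  \E\,S[u]^2=\E\sum_jH''(Z_j)u_j^2+\E\tr\bigl((\nabla u)^2\bigr).
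\end{equation}
These identities are standard, and we recall why they hold. The first is integration by parts. For
smooth $u$, the second follows by applying the first twice, using
$\partial_iS[u]=H''(z_i)u_i+S[\partial_iu]$. No boundary terms appear, because the density vanishes to
fourth order at $\pm1$ while $H'$ has simple poles. Lipschitz fields are reached by mollification and
dominated convergence.

At most $d/m$ coordinates have $|y_j|\ge m$. By Cauchy--Schwarz,
\[
  \E\sum_jH''(Z_j)u_j^2\le\frac1d\sqrt{630\,d}\,\sqrt{d/m}\le26\,m^{-1/2}.
\]
Next, $\nabla u=\Gamma J$ with $\Gamma:=\diag(v_j\chi'(y_j))$, and $\Gamma J$ is similar to
$\Gamma D\tilde J$. So, with $\|\cdot\|_F$ the Frobenius norm,
\[
  \tr\bigl((\nabla u)^2\bigr)\le\|\Gamma D\tilde J\|_F^2\le\|\Gamma D\|_F^2
  \le\frac dm\cdot\frac1d\cdot\frac4{m^2}\cdot(3m)^{5/2}\le63\,m^{-1/2}.
\]
Together these give $\E\,S[u]^2\le100/\rho^2$.

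\emph{Summing over scales.} Let $\rho$ range over $1,2,4,\dots$. Put $I_1:=(-2,2)$ and $P_1:=1$. For
$\rho\ge2$ put $I_\rho:=\{s:\rho\le|s|<2\rho\}$ and $P_\rho:=\Pr(|x|\ge\rho)$. The function
$\varphi_\rho(s):=\int_0^s\mathbf 1_{I_\rho}$ satisfies $\E\varphi_\rho(x)^2\le4\rho^2P_\rho$, and
$\nabla(\varphi_\rho\circ x)=\mathbf 1_{I_\rho}(x)\nabla x$ almost everywhere. Multiply
\eqref{eq:light} by $\mathbf 1_{I_\rho}(x)$, and apply \eqref{eq:ibp} and Cauchy--Schwarz:
\[
  \E\bigl[\sigma\mathbf 1_{I_\rho}(x)\bigr]\le2\,\E\bigl[\varphi_\rho(x)S[u]\bigr]+3\rho P_\rho
  \le40\sqrt{P_\rho}+3\rho P_\rho\le23\rho P_\rho+\frac{20}\rho .
\]
The sets $I_\rho$ partition $\R$, and $\sum_\rho\rho P_\rho\le1+2\E|x|$. Hence
$\E\sigma\le46\,\E|x|+63$, which gives \eqref{eq:sens} with $\alpha=63$. \qed

\subsection{Proof of Theorem~\ref{thm:rad}}\label{sec:proofrad}

Put $\rho:=\Rad_d/d$ and $\eps:=4\rho$.

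\emph{The cell.} For a convex body $P$, let $s(P)$ be the maximum over $v\in V$ of
$\E|\ip{Y_P-\E Y_P}{v}|$, where $Y_P$ is uniform on $P$. Draw $Y$ uniformly from $P_1:=K$. For
$i=1,\dots,d$, let $u_i$ attain $s(P_i)$ and let $\mu_i$ be the median of $\ip{\cdot}{u_i}$ on $P_i$. Let
$\xi_i$ be the sign of $\ip{Y}{u_i}-\mu_i$, and let $P_{i+1}$ be the half of $P_i$ that contains $Y$.
The $\xi_i$ are independent fair signs, and $u_i$ and $\mu_i$ depend only on the earlier ones. So
\[
  \Rad_d\ge\E\sum_{i\le d}\xi_i\ip{Y}{u_i}=\sum_{i\le d}\E|\ip{Y}{u_i}-\mu_i|
  \ge\frac12\sum_{i\le d}\E\,s(P_i).
\]
Hence some piece $P\subseteq K$ has $s(P)\le2\rho$ and $\vol(P)\ge2^{-d}\vol(K)$. Then
$\vol(K+P)\le\vol(2K)\le4^d\vol(P)$, so the translate of $P$ with centroid $0$ is an $\eps$-cell.

\emph{The top level.} Define
\[
  \Psi(f):=\sup\ \E\Bigl[\max_{y\in K}\Bigl(f(y)+\sum_{i\le\nu}\xi_i\ip{u_i}{y}\Bigr)-\rho\,\nu\Bigr],
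\]
where the supremum is over bounded stopping times $\nu\ge0$ and predictable $u_i\in V$, for a sequence
of independent fair signs. Taking $\nu=0$ gives $\Psi(f)\ge\max_Kf$. To bound $\Psi(0)$, split the sum
into blocks of $d$ terms and use the subadditivity of $h_K$. A block that is started contributes at
most $\Rad_d$ in conditional expectation, as it can be padded with zero vectors. At most $1+\nu/d$
blocks are started, so $\Psi(0)\le\Rad_d$.

Choosing $u_1=v$ and continuing near-optimally shows that
$\frac12\Psi(f-X)+\frac12\Psi(f+X)\le\Psi(f)+\rho$. For $\delta\ge4\rho$ it follows that
\[
  \tfrac12\Psi(f-g_1)+\tfrac12\Psi(f-g_2)\le\Psi(f)+\rho-\delta/2\le\Psi(f)-\delta/4 .
\]
So the soft maximum $\Phi_0(f):=4(\Psi(f/4)-\Psi(0))$ covers every $\delta\ge\eps$ with step $4$, and
we may take $B_0=4\Rad_d$. Since $d\eps=4\Rad_d$, Proposition~\ref{prop:master} completes the proof.
\qed

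\section{Further Properties}\label{sec:further}

We now show that the Gaussian width is nearly the right measure in every geometry, that the logarithm
in Theorem~\ref{thm:width} is needed, and that the width \eqref{eq:psi1} can be much larger.

\subsection{Near-optimality in every geometry}\label{sec:every}

\begin{theorem}[Every geometry]\label{thm:every}
Let $L:=\ln(ed)$. In every geometry, some deterministic learner has
$\Reg_T\le C\,\omega(K,V)\sqrt L$ for all $T$. For every learner, possibly randomized, there are a
point $\wstar\in K$ and an oracle with $\E\Reg_T\ge c\,\omega(K,V)/L^{5/2}$ for all $T\ge d$.
\end{theorem}

The proof uses two classical results. The Rogers--Shephard inequality (see \cite{AGM15}) gives
$\vol(P-P)\le4^\ell\vol(P)$ for a convex body $P\subseteq\R^\ell$. Pisier's bound on the Gaussian
projection \cite[Chapter~2]{Pisier89} gives the following. If $D\subseteq\R^d$ is a symmetric convex
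body with norm $\|\cdot\|_D$, the map $y:\R^d\to D$ is measurable, and $M=\E[y(G)G^\top]$, then
$\E\|MG\|_D\le C_1L$ for a universal $C_1$.

\begin{proof}
Both bodies have interior points, so the minimum in \eqref{eq:omegaKV} is attained at an invertible
$A$. The substitution $v\mapsto A^{-1}v$, $y\mapsto A^\top y$ preserves the game, and so does a
translation of $K$. We may therefore assume that $A=I$ and $0\in K$. Then $V\subseteq\Ball$ and
$\omega(K,V)=\omega(K)\ge R/\sqrt{2\pi}$, and Theorem~\ref{thm:width} gives the upper bound.

\emph{Contact points.} Put $D:=K-K$ and $M:=\E[\nabla h_D(G)\,G^\top]$, where $\nabla h_D(G)\in D$
almost surely. Then $\tr M=2\omega(K)$, and $M$ is the gradient at $I$ of
$A\mapsto\E\,h_D(AG)=2\E\,h_K(AG)$. We claim that $M$ lies in the closed convex cone generated by the
matrices $vv^\top$ with $v\in V$ and $\|v\|=1$. If not, separate $M$ from the cone and add a small
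multiple of $I$ to the separating matrix. This gives a matrix $F$ with $\tr(M^\top F)<0$ and
$v^\top Fv>0$ for all such $v$. Now $\|(I+sF)^{-1}v\|^2=\|v\|^2-2s\,v^\top Fv+O(s^2)$ uniformly on the
compact set $V$. For small $s>0$ the matrix $I+sF$ is then feasible in \eqref{eq:omegaKV} and has a
smaller value, a contradiction. Hence $M/\tr M=\E[vv^\top]$ for some random unit vector $v\in V$.

\emph{A large projection.} Let $m_1\ge\dots\ge m_d\ge0$ be the eigenvalues of $M$. As
$\sum_{k\le d}1/k\le L$, some $k$ has $km_k\ge\tr M/L$. Put $\ell:=\lceil k/2\rceil$, and choose
$u_1,\dots,u_\ell\in V$ in turn. If $\Pi_i$ is the projection orthogonal to $Mu_1,\dots,Mu_{i-1}$, then
\[
  \E\|\Pi_iMv\|^2=\frac{\tr(\Pi_iM^3)}{\tr M}\ge\frac{\sum_{j\ge i}m_j^3}{\tr M}
  \ge\frac{k\,m_k^3}{2\tr M}\ge\frac{m_k^2}{2L},
\]
so we can pick $u_i$ with $\|\Pi_iMu_i\|^2\ge m_k^2/(2L)$. Let $\Theta y:=(\ip{y}{u_i})_{i\le\ell}$. The
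covariance of the Gaussian vector $\Theta MG$ has determinant $\prod_i\|\Pi_iMu_i\|^2$, so its density
is at most $(\sqrt L/m_k)^\ell$. By Pisier's bound and Markov's inequality, this vector lies in
$2C_1L\cdot\Theta D$ with probability at least $\frac12$. With Rogers--Shephard,
\[
  \vol(\Theta K)^{1/\ell}\ge\tfrac14\vol(\Theta D)^{1/\ell}\ge\frac{m_k}{16\,C_1L^{3/2}} .
\]

\emph{The adversary.} Draw $\wstar\in K$ so that $\Theta\wstar$ is uniform on $\Theta K$. In round
$i\le\ell$, answer $u_i$ if that is legal and $-u_i$ otherwise. Condition on the learner's randomness.
Each of the $2^\ell$ sequences of answers then determines the queries. The points $\Theta\wstar$ that
produce a given sequence and have $\Reg_\ell\le\rho$ lie in a simplex of volume $\rho^\ell/\ell!$. So
\[
  \Pr(\Reg_\ell\le\rho)\le\frac{(2e\rho/\ell)^\ell}{\vol(\Theta K)}\le\frac12
  \qquad\text{for }\rho:=\frac{\ell\,\vol(\Theta K)^{1/\ell}}{4e}.
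\]
Thus $\E\Reg_\ell\ge c\,km_k/L^{3/2}\ge c\,\omega(K)/L^{5/2}$, and some fixed $\wstar$ does as well.
Later losses are nonnegative.
\end{proof}

\subsection{Why the logarithm is needed}\label{sec:log}

Let $K_k$ be the convex hull of the unit vectors with at most $k$ nonzero coordinates. It has $R=1$ and
$\omega(K_k)=\Theta(\sqrt{k\ln(ed/k)})$ \cite{PV13}. So Theorem~\ref{thm:width} gives regret
$O(\sqrt k\ln(ed/k))$, and as $k$ varies the width takes every order from $1$ to $\sqrt d$. The bound
is tight throughout this range. For $k=1$, compare the lower bound for the simplex in \cite{SakaueSL}.

\begin{proposition}[Knockout tournaments]\label{prop:log}
Let $1\le k\le d/2$, $K=K_k$ and $V=\Ball$. Every deterministic learner can be forced to have
$\Reg_d\ge\sqrt{k/2}\,\lfloor\log_2(d/k)\rfloor$.
\end{proposition}

\begin{proof}
Put $\ell:=\lfloor\log_2(d/k)\rfloor$. Take $k$ disjoint blocks of $2^\ell$ coordinates and run a
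balanced knockout tournament in each, one match per round. When $i$ meets $j$, name them so that the
query has $p_{t,i}\le p_{t,j}$, answer $v_t=(e_i-e_j)/\sqrt2$, and eliminate $j$. At the end, let
$\wstar$ equal $k^{-1/2}$ on the $k$ champions and $0$ elsewhere. An eliminated coordinate is not a
champion, so $\ip{\wstar}{v_t}\ge0\ge\ip{p_t}{v_t}$ and all answers are legal. Each champion wins $\ell$
matches, and each of these costs at least $1/\sqrt{2k}$. The learner is deterministic, so this $\wstar$
can be fixed in advance.
\end{proof}

\subsection{Comparison with earlier bounds}\label{sec:compare}

\begin{proposition}[Nuclear-norm ball]\label{prop:nuclear}
Let $K$ be the nuclear-norm unit ball of $\R^{n\times n}$, and let $V$ be the Frobenius unit ball. Then
$\omega_{\psi_1}(K)\ge n/(2\pi)$, while Theorem~\ref{thm:width} gives regret $O(\sqrt{n\ln(en)})$.
\end{proposition}

\begin{proof}
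Here $R=1$, $d=n^2$, and $h_K$ is the operator norm. A standard Gaussian matrix has expected operator
norm at most $2\sqrt n$, so we may take $W=\min(n,2\sqrt n)$.

Let $g,g'\in\R^n$ be independent standard Gaussian vectors, and let $v\in V$ have singular values
$s_i$. Then
\[
  \E e^{\pm g^\top vg'/2}=\prod_i(1-s_i^2/4)^{-1/2}\le(3/4)^{-1/2}.
\]
So $\E e^{|g^\top vg'|/2}\le4$, and by Jensen's inequality $Z:=gg'^\top/4$ is admissible in
\eqref{eq:psi1}. It has $\E\,h_K(Z)=(\E\|g\|)^2/4\ge n/(2\pi)$.
\end{proof}

\begin{remark}[The entries of Table~\ref{tab:main}]\label{rem:table}
Euclidean bounds apply to a general $V$ after multiplication by $\max_{v\in V}\|v\|$. This factor is
$\sqrt d$ for the cube, $\sqrt n$ for the operator ball, and $n^{1/p-1/2}$ for the Schatten-$q$ ball.
The Schatten-$p$ ball lies between the nuclear and Frobenius balls, so its width \eqref{eq:psi1} is
$\Theta(n)$. Our bound in that row comes from Theorem~\ref{thm:rad}. Indeed, the inequality
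$\frac12(\|a+b\|_q^2+\|a-b\|_q^2)\le\|a\|_q^2+(q-1)\|b\|_q^2$ for Schatten norms with $q\ge2$
\cite{BCL94} gives $\Rad_d\le\sqrt{(q-1)d}$.

The remaining lower bounds use the familiar random-sign adversary \cite{SakaueONS,SakaueMMW}. Suppose
that $K$ contains a Euclidean ball of radius $\rho$ with center $y_0$, and that $V$ contains $m$
orthogonal vectors $u_i$ of length $\gamma$. Draw $\wstar=y_0+\rho\sum_i\xi_iu_i/(\gamma\sqrt m)$ and
answer $\pm u_i$ in round $i$. The sign $\xi_i$ is independent of the past, so
$\E\Reg_m\ge\rho\gamma\sqrt m$. For the Euclidean and Frobenius balls, use the standard basis. For the
cube, use the rows of a Hadamard matrix. For the operator and Schatten balls, use the normalized
products of a cyclic shift with a diagonal matrix formed from a Hadamard row. Rounding the dimension
down to a power of two costs a constant. Finally, the game on $\Ball_1$ embeds in the game on the
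simplex of $\R^{2d+1}$ through $w\mapsto(w_+,w_-,1-\|w\|_1)$ and $v\mapsto(v,-v,0)$.
\end{remark}

\section{Conclusion and AI Disclosure}\label{sec:open}

Up to logarithmic factors, the regret of the cutting-plane game is a Gaussian width in every geometry.
For the simplex with replies in the cube it is $\Theta(\sqrt d)$. Like those of
\cite{Gupta26,SakaueSL}, our learners also tolerate corrupted replies: by
Proposition~\ref{prop:master}, a total violation $\sum_t(r_t)_-$ adds at most a constant multiple of
itself to $\sum_t(r_t)_+$, and the learner need not know it.

We have not determined the optimal regret up to a constant in every geometry, since a factor
$O(\log^3d)$ separates the two halves of Theorem~\ref{thm:every}. We also do not know whether the
factor $\sqrt{\log n}$ is needed on the nuclear-norm ball, or whether the bound of
Theorem~\ref{thm:l1} can be reached deterministically with $O(d^2)$ operations per round.

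The results and the text of this paper were produced by an AI system (Claude). The proofs have not been
checked in a proof assistant.

\appendix

\section{Polynomial Running Time}\label{sec:time}

We work in the real-RAM model with elementary functions and uniform random numbers, and we access $K$
through Euclidean projection. For $\Ball_1$ a projection amounts to sorting, and for the nuclear-norm
ball to a singular value decomposition. The numbers $R$ and $W$ are given.

We use the following fact about log-concave sampling \cite{AK91,LV07}. Suppose we have a membership
oracle for a convex body $P$ with $\rho_1\Ball\subseteq P\subseteq\rho_2\Ball$, and an evaluation oracle
for a concave $\kappa$-Lipschitz function $f$. Then the density proportional to $e^f$ on $P$ can be
sampled to within total variation distance $\gamma$ in time polynomial in $d$, $\rho_2/\rho_1$,
$\kappa\rho_2$ and $1/\gamma$.

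\begin{theorem}[Implementation]\label{thm:time}
Let $0<\beta<1$. The learners of Theorems~\ref{thm:width} and~\ref{thm:l1} have randomized
implementations whose round $t$ takes $\mathrm{poly}(d,t,\log(1/\beta))$ operations and projections
onto $K$. Against any adaptive oracle, with probability at least $1-\beta$, their regret bounds hold for
all $T$ simultaneously.
\end{theorem}

\begin{proof}
It suffices to find, for any history, a valid query $p_t$ with probability at least $1-\beta/(2t^2)$. In
Theorem~\ref{thm:width}, rescale so that $R=1$. Then $1/\sqrt{2\pi}\le W\le\sqrt d$, and we take
$\Delta=2$. In Theorem~\ref{thm:l1}, use the scaling of its proof and take $\Delta=2\sqrt d$. In both
cases $\eps$, $\eta_t$, $M_t$, the $\tau_k$ with $k\le n_t$, the strong convexity modulus of $\psi$, and
all their reciprocals are at most $\mathrm{poly}(d,t)$.

\emph{Subgradients.} Fix $\lambda\in\mathcal D_t$ and write $f_k:=f_{k,\lambda}$. Let
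$Y_0:=y_{f_0/\tau_0}(Z)$. For $k\ge1$ let $Y_k$ have density proportional to $e^{f_k/\tau_k}$ on $K+Q$.
For every concave $f$,
\[
  \Phi_k(f)\ge\Phi_k(f_k)+\E(f-f_k)(Y_k).
\]
For $k=0$ this holds because $Y_0$ is a candidate maximizer, and for $k\ge1$ it is Jensen's inequality.
So $L_t(p,\cdot)$ has a subgradient at $\lambda$ with components $\E Y_k-p$ for $\theta_k$ and
$\eps_k-\E\,r_i(Y_k)_-$ for $b_{ik}$. These are expectations of polynomially bounded Lipschitz functions.

The sampler above applies to $Y_k$ for $k\ge1$. Indeed, $K+Q$ contains $Q$, and membership in it is the
test $\mathrm{dist}(y,K)\le\eps\sqrt d$ in the first case and $\sum_j(|y_j|-1)_+\le d$ in the second. To
sample $Y_0$, draw $Z$ and run the projected subgradient method on the strongly concave objective.
Discarding the draws whose norm exceeds a large polynomial introduces only an inverse-polynomial bias.
By Hoeffding's inequality, the subgradient can therefore be estimated to any inverse-polynomial accuracy
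in polynomial time, with logarithmic dependence on the failure probability.

\emph{The saddle point.} The set $\mathcal D_t$ is a product of balls or cubes and simplices. It has
polynomial diameter, and projecting onto it is easy. Run $m$ steps of online projected subgradient
descent \cite{Zinkevich03} on $\lambda$. At step $j$, find $q_j\in K$ that maximizes the affine function
$L_t(\cdot,\lambda_j)$ to within $\eta_t/2$, by projected gradient steps. Its slope
$\sum_{i<t}v_i-\sum_k\theta_k$ is known exactly, and $L_t(q_j,\lambda_j)\ge U_t-\eta_t/2$. Then update
$\lambda_j$ with an estimate of a subgradient of $L_t(q_j,\cdot)$ whose error is at most
$\eta_t/(4\,\mathrm{diam}\,\mathcal D_t)$.

For some $m=\mathrm{poly}(d,t)$ the average regret of this descent, including the estimation errors, is
at most $\eta_t/2$. The point $p_t:=\frac1m\sum_jq_j$ then satisfies, for all $\lambda\in\mathcal D_t$,
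\[
  L_t(p_t,\lambda)=\frac1m\sum_jL_t(q_j,\lambda)\ge\frac1m\sum_jL_t(q_j,\lambda_j)-\frac{\eta_t}2
  \ge U_t-\eta_t ,
\]
as Definition~\ref{def:alg} requires.
\end{proof}

\end{document}
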